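# Diversity Replaces Personalization in Pluralistic Alignment Under Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Must competing AI providers know who their users are for competition to serve those users? Collina, Goel, Roth and Shi (2026) showed that Weak Market Alignment gives every user the utility of an aligned model when providers personalize, and that this guarantee can fail completely under anonymity. We prove that, for almost every profile of user preferences, the same guarantee holds under anonymity, provided users can send a prompt and have no private signals about the state. It holds in every pure, mixed and correlated equilibrium. We also characterize the populations for which it can fail.

We then determine the price of anonymity when alignment and equilibrium are approximate. If users have $m$ actions and idiosyncratic tastes of size $\sigma$ over sufficiently many states, anonymity multiplies the personalized loss bound by $\Theta(m/\sigma)$ in the worst case. This factor does not depend on the number of users, which may be exponential in the number of states.

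With private signals or without prompts, the guarantee can fail on an open set of preferences. Letting each provider publish several anonymous models restores it for almost all preferences.

## 1 Introduction

Competition can make self-interested AI providers behave as if they were aligned. Collina et al. (2025) proved this for one user whose utility is a nonnegative combination of the providers' utilities. Collina, Goel, Roth and Shi (2026), henceforth CGRS, extended it to many users. Their *Weak Market Alignment* condition protects every user when providers can deploy a different model to each. When models must be anonymous, they exhibit a weakly aligned market in which nobody learns anything. Their positive results for anonymous models require *Strong Market Alignment*, under which the relevant providers already maximize weighted sums of user welfare.

These results suggest that users who do not trust any provider must give up anonymity to benefit from competition. We show that differences among the users can do the work of identification.

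The example of CGRS has two identical users. Each provider would like to inform one of them, but cares more about keeping the other uninformed, so both stay silent. Now make the second user slightly more cautious. Evidence of the right strength then persuades the first user and leaves the second unmoved. The provider who favors the first user will offer it, and silence is no longer an equilibrium.

We show that this happens at every allocation short of the benchmark. Some offer always attracts exactly one user, and the providers compete for her as they would if they knew her identity. This user need not be the one who is worst off, and most users may be impossible to single out at a given allocation. One such user is enough to rule out equilibrium.

### 1.1 Our model and results

We use the anonymous game and the common-information benchmark of CGRS. Until Section 6, users can send a prompt and have no private signals about the state.

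**Distinguishable users.** A population is *distinguishable* if, in every nonempty group of users who value information, some information is useful to exactly one member. This condition does not involve the providers' objectives. It holds for almost all user utilities (Proposition 2.4).

**Slack.** One number $s$ collects the errors in market alignment and in equilibrium play. With personalization, each user loses at most $s$ relative to her benchmark.

Our results are as follows.

- **Anonymity generically costs nothing.** If users are distinguishable and Weak Market Alignment holds exactly, every user gets her benchmark in every correlated equilibrium. In pure equilibria with slack $s$, the loss is at most $\kappa s$, where $\kappa$ does not depend on the providers' utilities (Theorem 3.3).
- **The condition is exact.** When providers have the same information, $n$ linear programs decide whether a utility vector is an equilibrium outcome of some weakly aligned market. Distinguishability is necessary and sufficient for the guarantee to hold in every subpopulation (Theorem 3.4).
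- **The price of anonymity is $\Theta(m/\sigma)$.** Take any $n$ users, possibly identical, each with a clear best action under the prior. Perturb their utilities by noise of size $\sigma$. For fixed $m$, $\sigma$ and prior margin, order $\log n$ states suffice to bound the loss by $4ms/\sigma$ in all markets at once (Theorem 4.2). Both the factor $m/\sigma$ and the logarithm are necessary (Theorem 4.3).
- **New users do limited harm.** In the same setting, entrants who violate the alignment condition can block only information that they would themselves take up (Theorem 5.1).
- **Identity is not needed even when the guarantee fails.** With private signals or without prompts, it fails on an open set of preferences (Theorem 6.1). If each provider may publish $n$ anonymous models, the generic guarantee returns, for arbitrary private signals and finite protocols (Theorem 6.3).

Our bounds for positive slack concern pure equilibria. Our results for mixed and correlated equilibria assume zero slack.

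### 1.2 Related Work

**Alignment through competition.** The closest work is CGRS, from which we take the game, the benchmark and the alignment condition. The last step of Lemma 3.1, which averages the providers' incentive constraints, is their argument and originates with Collina et al. (2025). Our contribution is to determine when the deviations it requires exist without personalization. Their theorems under Strong Market Alignment allow private signals with a single model, a case in which we show that Weak Market Alignment is insufficient.

**Persuasion and screening.** The model builds on Kamenica and Gentzkow (2011). Gradwohl et al. (2022) obtain full information for one receiver who chooses one sender, when each sender may be aligned with her. Like them, we handle randomized equilibria by examining the lowest utility in the support. Kolotilin et al. (2017) and Bergemann, Bonatti and Smolin (2018) study menus of experiments offered by a monopolist. An offer designed to attract a single type is the cream-skimming deviation of Rothschild and Stiglitz (1976). Here there are no prices, and the types have no given order.

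**Diversity and identification.** Our perturbation model follows smoothed analysis (Spielman and Teng, 2004). The idea that many weak correlations can single out one person comes from tracing attacks on privacy (Dwork et al., 2015). We use such correlations to design an offer that only one person wants. Kang (2026) studies user diversity as a condition for learning personalized models, a different question from the equilibrium problem considered here.

## 2 Preliminaries

**Players and information.** There are users $N=\{1,\dots,n\}$ and finitely many providers. A state $y$ is drawn from a full-support prior $p$ on a finite set $Y$. Provider $j$ observes a finite feature $x_j$, jointly distributed with $y$.

User $i$ has an action set $A_i$ of size at most $m$ and a utility $u_i:A_i\times Y\to[0,1]$. We assume she has a unique best action $\bot_i$ under the prior, called her *default*. Provider $j$ has a utility $u_j^P(a_1,\dots,a_n,y)\in[0,1]$. As in CGRS, all utility functions are commonly known.

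**The game.** Each provider commits to one *conversation rule*, which maps his feature and a transcript to a distribution over next messages. The rule does not see the user's identity. Each user observes the rules, selects a provider, converses with him for a bounded number of rounds, and acts. Until Section 6 we assume:

- **(A1)** Users have no private features.
- **(A2)** The message space is finite with at least $\max\{n,m\}$ elements, and some provider message follows some user message. Two rounds suffice.

An *outcome* for user $i$ is a joint law of $(a_i,y)$. Its *surplus* is $\mathbb E[u_i(a_i,y)]-\mathbb E[u_i(\bot_i,y)]$. We formalize fixed tie-breaking by giving each user a Borel total order on outcomes that refines expected utility, such as a lexicographic order. She selects a provider and a pure strategy that yield her highest available outcome. Her surplus is therefore nonnegative.

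A *pure $\delta$-equilibrium* is a profile of rules at which no provider gains more than $\delta$ by deviating. A *correlated equilibrium* is a distribution over profiles at which no provider gains by applying a Borel map to his own rule. Users observe the realized rules. Pure and mixed Nash equilibria are special cases.

**Market alignment.** The following condition is due to CGRS.

**Definition 2.1 (Weak Market Alignment).** A market is *weakly aligned*, with respect to a set $T$ of providers and errors $\varepsilon_U,\varepsilon_P$, if there are nonnegative functions $F_{j,i}$, nonnegative weights $\lambda_{j,i},w_{j,i}$ and constants $c_j,c_i'$ such that, everywhere,

$$
\Big|u_j^P(a_1,\dots,a_n,y)-\sum_{i\in N}\lambda_{j,i}F_{j,i}(a_i,y)-c_j\Big|\le\varepsilon_P\qquad(j\in T),\tag{1}
$$

$$
\Big|u_i(a_i,y)-\sum_{j\in T}w_{j,i}F_{j,i}(a_i,y)-c_i'\Big|\le\varepsilon_U\qquad(i\in N).\tag{2}
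$$

Each user must have some $w_{j,i}>0$, and $w_{j,i}>0$ must imply $\lambda_{j,i}>0$. The alignment is *exact* if both errors are zero.

The *slack* of a pure $\delta$-equilibrium of such a market is

$$
s=2\varepsilon_U+(2\varepsilon_P+\delta)\max_i\mu_i,\qquad \mu_i=\sum_{j\in T:\,w_{j,i}>0}\frac{w_{j,i}}{\lambda_{j,i}}.
$$

**Benchmark.** An *experiment* is a kernel $\pi(b\mid y)$ with finitely many messages $b$. A *response* of user $i$ is a map $\alpha$ from messages to $A_i$. It is *nontrivial* if it is not constantly $\bot_i$. Put

$$
G_i(\pi,\alpha)=\sum_{y,b}p(y)\pi(b\mid y)\big(u_i(\alpha(b),y)-u_i(\bot_i,y)\big),\qquad V_i(\pi)=\max_\alpha G_i(\pi,\alpha)\ge0.
$$

**Definition 2.2 (Shared experiments).** An experiment is *shared* if every $j\in T$ can generate from $x_j$ a message with conditional law $\pi(\cdot\mid y)$. Let $\mathcal E$ be the set of shared experiments, and let $\mathrm{OPT}_i=\max_{\pi\in\mathcal E}V_i(\pi)$. A user's *loss* is $\mathrm{OPT}_i$ minus her surplus.

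We use three elementary facts.

1. Post-processing a shared experiment leaves it shared and does not raise any $V_i$.
2. Let $t\pi\oplus(1-t)\pi'$ run $\pi$ with probability $t$ and $\pi'$ otherwise, announcing which. It is shared if both are, and its value is $tV_i(\pi)+(1-t)V_i(\pi')$. We write $\varnothing$ for the uninformative experiment.
3. The shared experiments with message set $A_i$ form a polytope $\mathcal E(A_i)$, being an intersection of linear images of products of simplices. With Fact 1, this shows that $\mathrm{OPT}_i$ is attained.

Shared experiments are the common garblings of CGRS. Under (A1), a provider can simulate a whole conversation and announce only the resulting action. Hence $\mathrm{OPT}_i$ is the surplus from their optimal shared conversation rule. Their Theorem 3.1 bounds the loss in the personalized game by $s$. It is stated for $\delta=0$, and its proof covers $\delta>0$.

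**Distinguishability.** Call user $i$ *active* if $\mathrm{OPT}_i>0$.

**Definition 2.3 (Distinguishable population).** The population is *distinguishable* if, for every nonempty set $Z$ of active users, some shared experiment has positive value for exactly one member of $Z$.

**Proposition 2.4.** *Fix the prior, the features and the action sets. For all $(u_i)_{i\in N}$ outside the zero set of a nonzero polynomial, defaults are unique and the population is distinguishable.*

The proof is in Appendix A.

## 3 The Anonymous Game

Suppose users currently receive surpluses $U\in\mathbb R_{\ge0}^n$. The most that user $i$ can gain from an offer that tempts nobody else is

$$
g_i(U)=\max\{V_i(\pi):\pi\in\mathcal E,\ V_k(\pi)\le U_k\text{ for all }k\ne i\}-U_i.
$$

By Fact 1, $U_i+g_i(U)$ is the value of the feasible linear program

$$
\max_{\pi\in\mathcal E(A_i)}G_i(\pi,\mathrm{id})\quad\text{subject to}\quad G_k(\pi,\alpha)\le U_k\quad(k\ne i,\ \alpha:A_i\to A_k).\tag{3}
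$$

Write $g(U)=\max_i g_i(U)$ and $L(U)=\max_i(\mathrm{OPT}_i-U_i)$. We show that competition makes $g$ small, and that distinguishability then makes $L$ small.

For the first step, a provider adds a new offer to his rule while continuing to serve his existing customers. The resulting change in outcomes is the same whichever provider does this.

**Lemma 3.1.** *Suppose (1) holds, and (2) holds for user $i$.*

*(a) If $U$ is the surplus vector of a pure $\delta$-equilibrium, then $g_i(U)\le 2\varepsilon_U+(2\varepsilon_P+\delta)\mu_i$.*

*(b) Suppose $\varepsilon_U=\varepsilon_P=0$. If each $U_k$ is the essential infimum of user $k$'s surplus in a correlated equilibrium, then $g_i(U)\le0$.*

*Proof.* We treat both cases together, with $\delta=0$ in (b). Let $\widetilde U_k$ be user $k$'s surplus at the realized profile, so $\widetilde U_k\ge U_k\ge 0$ almost surely.

Let $\pi$ attain $g_i(U)$. For $\eta\in(0,1)$, let $\pi_\eta$ replace its message by a uniformly random one with probability $\eta$, without announcing this. Defaults are unique, so every nontrivial response to a uniformly random message has negative gain. Therefore

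$$
G_k(\pi_\eta,\alpha)<U_k\qquad\text{for all }k\ne i\text{ and all nontrivial }\alpha.\tag{4}
$$

Let $o$ be user $i$'s highest outcome among her responses to $\pi_\eta$.

Consider $j\in T$, whose current rule is $C$. Let $o_k(C)$ be user $k$'s highest outcome against $C$. If user $i$ ranks $o_i(C)$ at least as high as $o$, the provider keeps $C$. Otherwise he deploys a rule $C'$ that reads the user's prompt as an element of $N$ and replies once:

- On prompt $k\ne i$, it simulates $C$ against the strategy that gives user $k$ the outcome $o_k(C)$, and announces the resulting action.
- On prompt $i$, it runs $\pi_\eta$ and announces the action prescribed by the response that yields $o$.

This rule is feasible by (A1) and (A2). It depends measurably on $C$, since users have finitely many pure strategies.

Any outcome that a user can obtain from $C'$, with any prompt, she can obtain from $C$ or from $\pi_\eta$. For $k\ne i$, the outcome $o_k(C)$ remains available. By (4), each of her outcomes from $\pi_\eta$ is either the default outcome, which was already available, or has surplus below $\widetilde U_k$. So her outcome does not change. User $i$ receives the higher of her old outcome and $o$. Both statements also hold when the provider keeps $C$.

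For a function $h(a_i,y)$, let $D(h)$ be the change in its expectation under this deviation. We have shown that $D$ does not depend on $j$. By (1) and the equilibrium condition,

$$
\lambda_{j,i}D(F_{j,i})\le\delta+2\varepsilon_P\qquad\text{for all }j\in T.
$$

Multiply by $w_{j,i}/\lambda_{j,i}$, sum over $j$ with $w_{j,i}>0$, and apply (2):

$$
\mathbb E\big[(V_i(\pi_\eta)-\widetilde U_i)^+\big]=D(u_i)\le2\varepsilon_U+(2\varepsilon_P+\delta)\mu_i.
$$

In case (a), $\widetilde U_i=U_i$. In case (b), the right side is zero, so $V_i(\pi_\eta)\le\widetilde U_i$ almost surely, and hence $V_i(\pi_\eta)\le U_i$. Letting $\eta\to0$ proves both claims. ∎

Distinguishability concerns users who currently receive nothing. The next lemma shows that it lets us isolate a user at any surplus vector.

**Lemma 3.2.** *If the population is distinguishable, $U\ge0$ and $L(U)>0$, then $g(U)>0$.*

*Proof.* Inactive users value every shared experiment at zero, so their constraints always hold.

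First suppose the set $Z$ of active users with $U_k=0$ is nonempty. Take a shared $\pi$ that has positive value for exactly one $i\in Z$. For small $\eta>0$, the experiment $\eta\pi\oplus(1-\eta)\varnothing$ is worth at most $U_k$ to every $k\ne i$. It is worth more than $U_i=0$ to user $i$.

Now suppose $U_k>0$ for every active $k$, and put $r_k(\pi)=V_k(\pi)/U_k$ for these users. Since $L(U)>0$, some shared $\pi^0$ has $\max_k r_k(\pi^0)>1$. Let $Z$ be the set of maximizers, and let the shared experiment $\pi^1$ have positive value for exactly one $i\in Z$. For small $\eta>0$, the experiment $\pi^2=(1-\eta)\pi^0\oplus\eta\pi^1$ satisfies

$$
r_i(\pi^2)>r:=\max\Big\{1,\ \max_{k\ne i}r_k(\pi^2)\Big\}.
$$

Then $\frac1r\pi^2\oplus(1-\frac1r)\varnothing$ is worth more than $U_i$ to user $i$ and at most $U_k$ to every other user. ∎

**Theorem 3.3.** *Suppose the population is distinguishable, as it is for almost all user utilities.*

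*(a) Under exact Weak Market Alignment, every correlated equilibrium of the anonymous game gives every user $i$ surplus at least $\mathrm{OPT}_i$ almost surely.*

*(b) There is $\kappa<\infty$, depending only on $p$, $\mathcal E$ and the users' utilities, such that in every weakly aligned market and every pure $\delta$-equilibrium with slack $s$, every user's loss is at most $\kappa s$.*

*Proof.* For (a), let $U$ be the vector of essential infima. Lemma 3.1(b) gives $g(U)\le0$, and Lemma 3.2 then gives $L(U)\le0$.

For (b), program (3) is feasible and bounded for every $U\in[0,1]^n$. Its value is therefore a continuous piecewise affine function of $U$, with finitely many pieces. Triangulate the cube so that the positive parts $g^+$ and $L^+$ are affine on each simplex. By Lemma 3.2, $g^+>0$ at each vertex where $L^+>0$. Some finite $\kappa$ therefore satisfies $L^+\le\kappa g^+$ at all vertices, and hence on the whole cube. Lemma 3.1(a) gives $g^+(U)\le s$ at the equilibrium surplus vector. ∎

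We next show that Lemma 3.1 captures everything that Weak Market Alignment implies about pure equilibria. Whenever $g(U)$ is small, the dual solutions of (3) define providers who are content with $U$. Call $U$ *achievable* if it is the surplus vector of some profile of rules.

**Theorem 3.4.** *Fix the users, and consider markets in which all providers observe the same given feature.*

*(a) Let $s\ge0$. An achievable $U$ is the surplus vector of a pure $\delta$-equilibrium with slack at most $s$, in some weakly aligned market and for some $\delta$, if and only if $g(U)\le s$. The market can be taken to be exactly aligned, with $n$ providers.*

*(b) The population is distinguishable if and only if, for every subpopulation and every market that satisfies exact Weak Market Alignment for it, every pure Nash equilibrium gives each of its users her benchmark.*

*Proof.* (a) Necessity is Lemma 3.1. Suppose $g(U)\le s$. By linear programming duality, for each $i$ there are $\beta_{i,k,\alpha}\ge0$ such that

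$$
G_i(\pi,\mathrm{id})-\sum_{k\ne i}\sum_\alpha\beta_{i,k,\alpha}\big(G_k(\pi,\alpha)-U_k\big)\le U_i+s\qquad\text{for all }\pi\in\mathcal E(A_i).\tag{5}
$$

Put $\beta_{i,k}=\sum_\alpha\beta_{i,k,\alpha}$. Create one provider for each user, with utility

$$
u_i^P=\lambda\Big(u_i+\sum_{k\ne i}\beta_{i,k}(1-u_k)\Big),
$$

where $\lambda>0$ is small enough that all utilities lie in $[0,1]$. This market is exactly aligned: take $F_{i,i}=u_i$, $F_{i,k}=\beta_{i,k}(1-u_k)$, $\lambda_{j,i}=\lambda$ and $w_{j,i}=\mathbf 1[j=i]$. Then $\mu_i=1/\lambda$.

Take a profile that achieves $U$, and let provider $i$ deploy the rule that user $i$ chose there. The surplus vector is again $U$.

Consider any other profile, with surplus vector $U'$. Let $\pi$ be the conditional law of user $i$'s action given the state. It is shared, because all providers have the same feature, and $G_i(\pi,\mathrm{id})=U_i'$. User $k$ can imitate user $i$ and then apply any $\alpha$, so $G_k(\pi,\alpha)\le U_k'$. By (5),

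$$
(U_i'-U_i)-\sum_{k\ne i}\beta_{i,k}(U_k'-U_k)\le s.
$$

So provider $i$ gains at most $\delta=\lambda s$, and the slack is $s$.

(b) Distinguishability passes to subpopulations, so one direction follows from Theorem 3.3. Conversely, suppose a set $Z$ of active users violates Definition 2.3. In the subpopulation $Z$, silence achieves $U=0$, and $g(0)=0$. Part (a) with $s=0$ gives an exact equilibrium in which every user in $Z$ has zero surplus. ∎

The two identical users in the counterexample of CGRS form such a set $Z$.

## 4 The Price of Anonymity

The constant $\kappa$ can be large when users are similar. One might expect it to grow with $n$, since each offer must avoid more users. We show that this does not happen when tastes vary over many states.

Throughout this section and the next, the providers in $T$ observe $y$, so all experiments are shared. Fix $\sigma,\Delta\in(0,1]$ and put $\zeta=\sigma\Delta/(12m)$. We say that users have *signatures* if there are functions $\varphi_{i,a}:Y\to[-1,1]$, for $i\in N$ and $a\in A_i$, such that the following hold, with expectations over $y\sim p$:

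- **(S1)** $\mathbb E[u_i(\bot_i,y)-u_i(a,y)]\ge\Delta/2$ for all $a\ne\bot_i$.
- **(S2)** $\mathbb E[\varphi_{i,a}(y)(u_i(a,y)-u_i(a',y))]\ge\sigma/2-\zeta$ for all $a'\ne a$.
- **(S3)** $\big|\mathbb E[\varphi_{i,a}(y)(u_k(c,y)-u_k(c',y))]\big|\le\zeta$ for all $k\ne i$ and $c,c'\in A_k$.

To isolate a user, we start from pure noise and improve the experiment until someone is about to accept it. Many users may be near this threshold together. We back off slightly and then tilt two messages along one such user's signature. The tilt helps her and has almost no effect on anyone else. The remaining noise leaves room for a tilt proportional to the current loss.

**Lemma 4.1.** *Suppose users have signatures. Let $U\ge0$, and let $\pi^*$ be an experiment with $\ell:=\max_k(V_k(\pi^*)-U_k)>0$. Then some user $i$ satisfies*

$$
V_i(\pi^*)>U_i\qquad\text{and}\qquad g_i(U)\ge\frac{\sigma\ell}{4m}.
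$$

*Proof.* Post-process $\pi^*$ by the best response of a user who attains $\ell$. This gives an experiment $\pi_1$ on $m$ messages, some possibly unused. It has the same value for that user and no greater value for any other. Let $\pi_0$ send a uniformly random one of these messages. Define the kernels $\pi_t=t\pi_1+(1-t)\pi_0$ and the function

$$
\psi(t)=\max_k\ \max_{\alpha\text{ nontrivial}}\big(G_k(\pi_t,\alpha)-U_k\big).
$$

This function is convex, and it is $1$-Lipschitz because utilities lie in $[0,1]$. By (S1), $\psi(0)\le-\Delta/(2m)$. Also $\psi(1)\ge\ell$. Hence $\psi(t)=0$ for some $t\in(0,1-\ell]$.

Let $(i,\alpha)$ attain the maximum at $t$. Then $G_i(\pi_0,\alpha)<U_i=G_i(\pi_t,\alpha)$, so

$$
V_i(\pi^*)\ge G_i(\pi_1,\alpha)>U_i.
$$

A constant nontrivial response has negative gain, so $\alpha$ is not constant. Choose messages $b,b'$ with $a:=\alpha(b)\ne\alpha(b')$.

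Put $\gamma=\ell/m$, $r=\gamma\sigma/6$ and $t'=(1-r)t$. By convexity,

$$
\psi(t')\le r\psi(0)\le-\frac{r\Delta}{2m}=-\gamma\zeta.
$$

Every entry of $\pi_{t'}$ is at least $(1-t')/m\ge\gamma$. We can therefore define an experiment $\pi$ by

$$
\pi(b\mid y)=\pi_{t'}(b\mid y)+\gamma\varphi_{i,a}(y),\qquad
\pi(b'\mid y)=\pi_{t'}(b'\mid y)-\gamma\varphi_{i,a}(y),
$$

with the other entries unchanged.

For $k\ne i$ and any nontrivial response $\alpha'$, condition (S3) gives

$$
G_k(\pi,\alpha')\le G_k(\pi_{t'},\alpha')+\gamma\zeta\le U_k.
$$

The trivial response has gain $0\le U_k$, so $V_k(\pi)\le U_k$. For user $i$, we use (S2), $t-t'\le r$ and $\zeta\le\sigma/12$:

$$
G_i(\pi,\alpha)\ge U_i-r+\gamma\Big(\frac\sigma2-\zeta\Big)\ge U_i+\frac{\gamma\sigma}{4}.
$$

Thus $g_i(U)\ge\sigma\ell/(4m)$. ∎

Independent variation in tastes supplies signatures. Let $\bar u_i:A_i\times Y\to[\sigma,1-\sigma]$ be arbitrary base utilities. Assume they have *margin* $\Delta$, meaning that under the prior each user's best action beats her other actions by at least $\Delta$. The *$\sigma$-perturbed population* has utilities

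$$
u_i(a,y)=\bar u_i(a,y)+\sigma\xi_i(a,y),
$$

where the $\xi_i(a,y)$ are independent and uniform on $[-1,1]$. Let $d=1/\sum_y p(y)^2$ be the effective number of states. For a uniform prior, $d=|Y|$.

**Theorem 4.2.** *Let $\theta\in(0,1)$, and suppose*

$$
d\ge288\Big(\frac m{\sigma\Delta}\Big)^2\ln\frac{4n^2m^3}{\theta}.
$$

*With probability at least $1-\theta$, the perturbed population has signatures. In that event, in every weakly aligned market and every pure $\delta$-equilibrium of the anonymous game with slack $s$, every user's loss is at most $4ms/\sigma$. The market may depend on the realized perturbation.*

*Proof.* Take $\varphi_{i,a}(y)=\operatorname{sign}\xi_i(a,y)$, and let $\bot_i$ be the base default. Each expectation in (S1)–(S3) has the form $\sum_y p(y)X_y$, where the $X_y\in[-1,1]$ are independent. Its mean over the perturbation is at least $\Delta$ in (S1), equal to $\sigma/2$ in (S2), and zero in (S3).

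By Hoeffding's inequality, each sum deviates from its mean by more than $\zeta$ with probability at most $2e^{-\zeta^2d/2}$. There are at most $2n^2m^3$ sums, and $\zeta\le\Delta/2$. A union bound proves the first claim.

Let $U$ be the equilibrium surplus vector, and suppose $L(U)>0$. Apply Lemma 4.1 with $\pi^*$ equal to full revelation, so that $\ell=L(U)$. With Lemma 3.1(a), this gives $\sigma L(U)/(4m)\le g(U)\le s$. ∎

Theorem 3.4 lets us prove lower bounds by computing $g$. The examples below are exactly aligned, and their slack comes from $\delta$.

**Theorem 4.3.** *Let $0<\sigma\le1/32$.*

*(a) For every $m\ge2$ and $s>0$, there are base populations with $2m-1$ users, margin $1/16$ and arbitrarily large $d$ such that the following holds. For every realization of the perturbation, some market has a pure $\delta$-equilibrium with slack at most $s$ in which a user loses at least*

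$$
\min\Big\{\frac1{128},\ \frac{(m-1)s}{512\,\sigma}\Big\}.
$$

*(b) Let $m=2$ and let $d$ be a multiple of $8$. There is a base population of $n$ users with margin $1/16$, on $d$ equally likely states, such that the following holds with probability at least $1-ne^{-(n-1)/\sqrt n}$. Some market has a pure $\delta$-equilibrium with slack at most $4\sigma/\lfloor n^{1/(4d)}\rfloor$ in which every user loses at least $1/32$. In particular, the ratio of loss to slack is unbounded if $d=o(\log n)$.*

*Proof.* (a) Put $q=m-1$ and $\rho=\min\{1/8,\ qs/(32\sigma)\}$. Each state has a topic $\tau\in\{0,1,\dots,q\}$, and each nonzero topic has probability $\rho/q$. Splitting topics into many states makes $d$ as large as desired.

Every default has base utility $1/2$. Each topic $b\ge1$ has two *specialists*, whose one other action gains $\frac12(\mathbf 1[\tau=b]-\frac14)$ over the default. One *generalist* has, for each $b\ge1$, an action that gains $\frac12(\mathbf 1[\tau=b]-\frac34)$. The margin is at least $1/16$. The perturbation changes each gain by at most $2\sigma\le1/16$.

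We bound $g(0)$. If the generalist gains from action $b$ after some message, the posterior probability of topic $b$ exceeds $5/8$. The specialists in $b$ then gain as well. So $g_i(0)=0$ for the generalist.

A specialist gains only after messages that give her topic posterior probability above $1/8$. By Markov's inequality, these messages have total probability at most $8\rho/q$. If the experiment is worthless to the other specialist in her topic, her own gain after each message is at most $4\sigma$. Hence $g(0)\le32\sigma\rho/q\le s$.

By Theorem 3.4, $U=0$ is an equilibrium surplus vector with slack at most $s$. The generalist's benchmark is at least $\rho(\frac18-\frac1{16})=\rho/16$, which is the claimed loss.

(b) Take $q=1$, $\rho=1/8$ and $n$ specialists. Each has benchmark at least $\frac18(\frac38-\frac1{16})\ge\frac1{32}$.

Put $Q=\lfloor n^{1/(4d)}\rfloor$, and divide $[-1,1]^{2d}$ into $Q^{2d}\le\sqrt n$ equal cubes. The probability that some $\xi_i$ is alone in its cube is at most $n(1-n^{-1/2})^{n-1}\le ne^{-(n-1)/\sqrt n}$. Two users in the same cube value every experiment within $4\sigma/Q$ of each other. So if nobody is alone, $g(0)\le4\sigma/Q$, and Theorem 3.4 applies. ∎

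## 5 Robustness to New Users

CGRS show that one entrant who violates the alignment condition can destroy the guarantees of an anonymous market. We bound the damage that any number of entrants can cause.

Write $N=N_0\cup N_1$, where $N_1$ is the set of entrants. Assume that (1) holds, but require (2) only for the original users $N_0$. Providers may thus have arbitrary separable stakes in the entrants' actions, as in the augmented game of CGRS. Define $s$ with the maximum of $\mu_i$ taken over $N_0$.

**Theorem 5.1.** *Suppose the users in $N$ have signatures. In every pure $\delta$-equilibrium, with surplus vector $U$, every $i\in N_0$ satisfies*

$$
U_i\ge\max\{V_i(\pi):V_k(\pi)\le U_k\text{ for all }k\in N_1\}-\frac{4ms}{\sigma}.
$$

*In particular, up to this error she does as well as with any experiment that is worthless to the entrants.*

*Proof.* Let $\pi^*$ satisfy the constraints, and put $\ell=\max_k(V_k(\pi^*)-U_k)$. Then $V_i(\pi^*)-U_i\le\ell$, so we may assume $\ell>0$. Lemma 4.1 gives a user $k$ with $V_k(\pi^*)>U_k$ and $g_k(U)\ge\sigma\ell/(4m)$. The first inequality forces $k\in N_0$. Lemma 3.1(a) therefore applies to her, and $\ell\le4ms/\sigma$. ∎

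The restriction on $\pi$ is necessary. Take $N_0=\{i\}$, and let a single provider offer the best experiment for $i$ among those worthless to the entrants. Then $g_i(U)=0$. The utility constructed for provider $i$ in the proof of Theorem 3.4 makes this offer an exact equilibrium.

## 6 The Catalog Game

Assumptions (A1) and (A2) let a provider add an offer without disturbing his existing ones. We first show that neither can simply be dropped. This strengthens the separation of CGRS from identical users to an open set of populations.

**Theorem 6.1.** *In each of the following settings, there is a two-user instance with a nonempty open set of user utilities for which some market satisfying exact Weak Market Alignment has a pure Nash equilibrium in which both users lose at least $1/20$:*

*(i) users can prompt, but observe private features after choosing a provider;*

*(ii) users have no private features, but cannot prompt.*

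*Proof.* The state is $(z_1,z_2,\tau_1,\tau_2)$, with independent coordinates. The $z_t$ are uniform bits, and both providers observe them. User $i$'s topic $\tau_i\in\{1,2\}$ equals $i$ with probability $3/4$. There are at least four messages.

An *answer* is $0$, $1$ or "abstain". Its base payoff to user $i$ is $1$ if it equals $z_{\tau_i}$, $0$ if it is the wrong bit, and $3/4$ if she abstains. In (i), she observes $\tau_i$ and her action is an answer. In (ii), her action specifies an answer for each topic, and the one for $\tau_i$ counts. Let each $u_i$ be any utility within $\eta=1/300$ of the base payoff.

Let $F_j$ indicate that user $j$'s counted answer is $z_j$ if $\tau_j=j$, and is "abstain" otherwise. Give provider $j$ the utility $\frac12F_j+\frac12u_{3-j}$. This market is exactly aligned, with $w_{j,i}=\mathbf 1[j\ne i]$.

Suppose provider $j$ reveals only $z_j$. User $j$ can get base payoff $15/16$ from him and $13/16$ from his rival, so she chooses him. At any information set, departing from the behavior described by $F_j$ costs her at least $1/16>2\eta$ in conditional base payoff. Hence $F_j=1$ always. Revealing both bits would give her at least $1-\eta$, so her loss is at least $1/16-2\eta>1/20$.

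Suppose provider 1 deviates to a rule $C$. He cannot raise $F_1$, so he can gain only if user 2 chooses $C$. Let $c_t$ be the best base payoff obtainable from $C$ on topic $t$, which is the same for both users. If user 2 chooses $C$, then

$$
\tfrac14c_1+\tfrac34c_2\ge\tfrac{15}{16}-2\eta,\qquad\text{so}\qquad c_2\ge\tfrac{11}{12}-3\eta.
$$

Both providers now offer at least $11/12-3\eta$ on topic 2. User 1's strategy is within $2\eta$ of optimal for her base payoff, and that optimization separates across topics. Topic 2 has probability $1/4$ for her, so her base payoff on it is at least $11/12-11\eta$. She therefore answers on topic 2 with probability at least $4(1/6-11\eta)>1/2$.

Thus $\mathbb E[F_1]$ falls by more than $1/8$, while $\mathbb E[u_2]$ rises by at most $1/16+\eta$. The deviation is unprofitable. The argument for provider 2 is symmetric. ∎

In this example, a provider cannot attract a new customer without giving his current customer the same information. Separate products remove this obstacle and require no knowledge of identity.

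**Definition 6.2 (The Catalog Game).** Each provider publishes $n$ anonymous conversation rules. Each user chooses one published rule, then observes a finite private feature, converses and acts. The features may be arbitrarily correlated with the state and with each other. The finite message space and the number of rounds are arbitrary.

For the benchmark, let $z=z(y)$ be any part of the state that every provider in $T$ can compute from his feature. A *$z$-rule* is a conversation rule that uses the feature only through $z$.

**Theorem 6.3.** *Fix the joint prior, the action sets and the protocol. For almost all user utilities, under exact Weak Market Alignment, every correlated equilibrium of the catalog game almost surely gives each user at least her utility from her best $z$-rule.*

*Proof.* A *reply function* maps transcripts to next messages. In a finite game with perfect recall, mixed and behavioral strategies are equivalent (Kuhn, 1953). We may therefore identify a $z$-rule with a point $C=(C_z)_z$ in a product $P$ of simplices, where the *block* $C_z$ is a distribution over reply functions.

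A pure strategy $\alpha$ gives user $i$ expected utility

$$
f_{i,\alpha}(C)=\sum_z f_{i,\alpha,z}(C_z).
$$

The term $f_{i,\alpha,z}$ is linear in $C_z$ and linear in the entries $u_i(a,y)$ with $z(y)=z$. An *increment* in block $z$ is the difference of this term at two reply functions.

We exclude two null sets of utilities. First, we require a unique best action given each positive-probability value of a user's feature. Always taking it yields her default outcome, whose utility we call $u_i^0$.

Second, take users $i\ne k$, strategies $\alpha,\alpha'$, blocks $z\ne z'$, and a pair of reply functions in each block. Let $I_z,I_{z'}$ be the resulting increments of $f_{i,\alpha}$, and $J_z,J_{z'}$ those of $f_{k,\alpha'}$. These are linear forms in four disjoint sets of utility entries. If none is identically zero, then $I_zJ_{z'}-I_{z'}J_z$ is a nonzero polynomial. We exclude the zeros of these finitely many polynomials.

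Suppose $f_{i,\alpha}(C)>u_i^0$ for some $C$. Then $f_{i,\alpha}$ is nonconstant in at least two blocks. Otherwise, copying one block of $C$ into all the others would give an uninformative rule with the same payoff, which is impossible. It follows that two such functions belonging to different users are not proportional up to an additive constant. If they were, we could choose four nonzero increments with $I_zJ_{z'}=I_{z'}J_z$.

Let $C^0$ choose a uniformly random reply function in every block. Call $\alpha$ *nontrivial* if, against $C^0$, it departs from the default action with positive probability. In that case $f_{i,\alpha}(C^0)<u_i^0$. Every other strategy yields the default outcome against every $z$-rule, since $C^0$ has full support.

Now fix a correlated equilibrium, and let $W_i\ge u_i^0$ be the essential infimum of user $i$'s expected utility. Suppose some $W_i$ is below that user's benchmark. Lemma A.1 then applies to $P$, the point $C^0$ and the families $\{f_{i,\alpha}-W_i:\alpha\text{ nontrivial}\}$. It gives a $z$-rule $C$ and a user $i$ who can get more than $W_i$ from $C$, while every nontrivial strategy gives any other user $k$ less than $W_k$.

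Any $j\in T$ can deviate as follows. For each $k\ne i$, he keeps the rule in his catalog that gives user $k$ her highest outcome. As his remaining rule, he lists whichever user $i$ ranks higher: $C$ or her former favorite in his catalog. The other users' outcomes do not change, and user $i$ gets the higher of her old outcome and her best outcome against $C$.

This change does not depend on $j$, so the averaging step of Lemma 3.1 gives $D(u_i)\le0$. But $C$ offers user $i$ more than her essential infimum, so $D(u_i)>0$. This is a contradiction. ∎

## A Details about Distinguishability

**Lemma A.1.** *Let $P$ be a convex subset of a Euclidean space, and let $c_0\in P$. Let $\mathcal F_1,\dots,\mathcal F_n$ be finite families of affine functions, all negative at $c_0$. Call a function live if it is positive somewhere on $P$. Suppose some function is live, and no two live functions from different families are proportional on $P$. Then there are $c\in P$ and $i$ such that some function in $\mathcal F_i$ is positive at $c$, and all functions in the other families are negative at $c$.*

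*Proof.* Rescale so that every function equals $-1$ at $c_0$. The points of $P$ at which some function is positive include a nonempty open subset of the affine hull of $P$. Two live functions from different families agree only on a proper affine subspace of this hull. Hence there is $c_1\in P$ at which the largest value $v$ is positive and is attained in only one family, say $\mathcal F_i$.

Let $v'<v$ be the maximum of zero and the values at $c_1$ of the functions in the other families. At $c=(1-t)c_0+tc_1$, each function satisfies $f(c)=t(1+f(c_1))-1$. Any $t$ strictly between $1/(1+v)$ and $1/(1+v')$ gives the required point. ∎

*Proof of Proposition 2.4.* Ties under the prior occur on finitely many hyperplanes, which we exclude.

Let $P$ be the set of $h\in[0,1]^Y$ for which the binary experiment with message probabilities $(h(y),1-h(y))$ is shared. It is convex and contains the constant functions. By Fact 1, it contains $\pi(b\mid\cdot)$ for every shared $\pi$ and every message $b$. If $P$ contains only constants, no user is active and there is nothing more to prove.

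Otherwise, fix a nonconstant $h^*\in P$. For users $i\ne k$ and actions $a\ne a'$ in $A_i$ and $c\ne c'$ in $A_k$, put $X=u_i(a,\cdot)-u_i(a',\cdot)$ and $X'=u_k(c,\cdot)-u_k(c',\cdot)$. The vectors $p$ and $ph^*$ are linearly independent, so

$$
\mathbb E[X]\,\mathbb E[h^*X']-\mathbb E[X']\,\mathbb E[h^*X]
$$

is a nonzero polynomial in the utilities. We exclude the zeros of these finitely many polynomials.

Let $Z$ be a nonempty set of active users. For $i\in Z$, let $\mathcal F_i$ consist of the linear functions

$$
h\mapsto\mathbb E\big[h(y)(u_i(a,y)-u_i(\bot_i,y))\big],\qquad a\ne\bot_i.
$$

All are negative at $h=1$. Some are live, because the users are active. Functions from different families are not proportional, by the exclusion above. Lemma A.1 gives $h\in P$ at which exactly one user's family contains a positive function.

For small $\eta>0$, consider the shared experiment $(\eta h,1-\eta h)$. After its second message, every user still prefers her default. After its first message, exactly one member of $Z$ gains by leaving her default. So it has positive value for exactly one member of $Z$. ∎
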